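\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\begin{document}
\title{Completion Time Near Capacity in Gaussian Broadcast and Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When frames arrive periodically at a rate close to capacity, a frame may need many periods to complete. This paper determines the leading term of the best mean completion times, over all causal codes with shared randomness, in-order decoding and no feedback. The gap $\delta$ to capacity tends to zero, the period is $o(\delta^{-2})$, and the frame error probability lies between $e^{-o(1/\delta)}$ and $\delta^6$. The answer is one rule. A user with load $R$ and mean completion time $D$ occupies the rate $R+\sqrt{V/(2D)}$, where $V$ is an explicit dispersion, and completion times of order $\delta^{-2}$ are asymptotically achievable exactly when these rates are within $o(\delta)$ of the capacity region. The rule is proved for the $K$-user Gaussian broadcast channel (GBC) with distinct noise levels, at every boundary point where all users have positive power. It is also proved for the two-user Gaussian interference channel (GIC) at the sum-capacity point, in the strictly very strong regime and in the strictly noisy part of the weak regime. For one user, the minimum mean completion time is $(1+o(1))V/(2\delta^2)$.
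\end{abstract}

\section{Introduction}
A capacity region says which loads a network can carry. It does not say how long the data must wait. This is one of the gaps between information theory and networking described by Ephremides and Hajek \cite{EH}.

Liu and Erkip \cite{LE,LE2} addressed it with the completion time region (CTR). In their model each user receives a frame of data every $n$ channel uses, and the period is assumed long enough for all transmissions to end within it. Noise then averages out inside each frame, and they obtain the CTR by a mapping from the capacity region. Langberg and Effros \cite{LaE} study general networks in the same scaling.

Consider the live video stream that motivates \cite{LE}, and raise its rate until it is only $\delta$ below capacity. The spare capacity in $t$ channel uses is $\delta t$, while the information delivered fluctuates by about $\sqrt t$. Once $\delta^{-2}$ is much larger than the period, frames have to be coded across periods, and a run of bad noise delays many of them. The transmitter has no feedback, so it cannot tell when this happens. We ask for the best completion times in this regime.

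The main contribution is an exact answer, again as a mapping from the capacity region. A user with load $R_k$ and mean completion time $D_k$ occupies the \emph{effective rate}
\begin{equation}\label{eff}
R_k+\sqrt{V_k/(2D_k)},
\end{equation}
and the effective rates must fit in the capacity region up to $o(\delta)$. Under the scaling \eqref{scale} below, we prove this for the GBC with any number of users, and for the GIC at its sum-capacity point under strictly very strong or strictly noisy interference. In the last case the mapping is exact although the capacity region is not fully known.

Random tree codes give achievability, and most of the work is in the converse. The log-likelihood ratio between the channel output and white noise measures the capacity wasted so far, and it essentially cannot decrease. After a frame is decoded, this ratio follows the frame's information density, which is a random walk. We show that following a random walk with mean lag $D$ forces the waste to grow at rate at least $\sqrt{V/(2D)}$.

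Earlier work on streaming mainly concerns error exponents at a fixed deadline \cite{Forney,Sahai}. Closest to our setting are Lee, Tan and Khisti. They give achievability results in the central limit regime and with variable delay \cite{LTK1}, and the exact moderate deviations constant of output symmetric channels over a range of scalings \cite{LTK2}. Our decoder is a variant of theirs. In-order delay on erasure channels is studied in \cite{JKW,KLCM}. We know of no published converse that gives the constant in the mean delay, even for one user.

The dispersions themselves come from block coding: see \cite{PPV} for one user, \cite{TSSD} for superposition on orthogonal spheres, and \cite{LTM,STD} for interference. Tan \cite{Tan} has recently given a second-order block converse for the two-user GBC, which also shows that good codes resemble spherical superposition. Block converses do not determine the mean delay, because a streaming code may overlap its frames arbitrarily and decode them at random times. Our proof borrows the estimation approach to the GBC converse \cite{GWSV}, a noise perturbation that controls posterior covariances \cite{EM}, and a pathwise inequality of the kind used in \cite{ABPST}.

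Section II formulates the problem. Section III treats the GBC and Section IV the GIC. Section V concludes, and the longer proofs are in the appendices.

\emph{Notation}: Logarithms are natural and $\gamma(x)=\frac12\ln(1+x)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $\varphi_s$ for the density of $\mathcal N(0,s\mathrm I)$. Unless stated otherwise, limits are taken as $\delta\to0$, and $o_P$ refers to convergence in probability.

\section{Problem Formulation}
\subsection{Streaming Codes for Broadcast Channel}
The $K$-user GBC is
\[
Y_k=X+N_k,\qquad N_k\sim\mathcal N(0,\sigma_k^2),\qquad 0<\sigma_1<\dots<\sigma_K,
\]
with noise independent over time and $\E X^2\le P$ at every channel use. Frame $j$ of user $k$ is uniform on $\{1,\dots,M_k\}$. It arrives at time $(j-1)n$ and can be used from the next channel use on. The \emph{load} is $R_k=(\ln M_k)/n$. All terminals share a random seed $\Theta$. Frames, seed and noise are independent.

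\begin{definition}
A streaming code with error $\epsilon$ forms each input from $\Theta$ and the frames that have arrived. Receiver $k$ observes $\Theta$ and its own outputs. It has stopping times $t_{k,1}\le t_{k,2}\le\cdots$, with $t_{k,j}\ge(j-1)n$. At time $t_{k,j}$ it outputs an estimate of frame $j$ that is wrong with probability at most $\epsilon$. Its mean completion time is
\[
D_k=\limsup_{J\to\infty}\frac1J\sum_{j=1}^J\E\,[t_{k,j}-(j-1)n].
\]
\end{definition}

\subsection{Streaming Codes for Interference Channel}
The two-user GIC is
\[
Y_1=X_1+bX_2+N_1,\qquad Y_2=aX_1+X_2+N_2,
\]
with $a,b>0$, unit noise variances and $\E X_k^2\le P_k$ at every channel use, where $P_k>0$. Codes are defined as above, except that $X_k$ depends only on $\Theta$ and the frames of user $k$.

\subsection{Completion Time Near Capacity}
Let $\cC$ be the capacity region. Fix a boundary point $\mathbf r$ with positive coordinates and a vector $\boldsymbol\alpha$. Consider any sequence of problems, indexed by $\delta\downarrow0$, such that
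\begin{equation}\label{scale}
\mathbf R=\mathbf r-\delta\boldsymbol\alpha+o(\delta),\qquad n\delta^2\to0,\qquad \epsilon\le\delta^6,\qquad \delta\ln(1/\epsilon)\to0.
\end{equation}
Some upper bound on $\epsilon$ is needed, since discarding a fraction $\epsilon$ of the frames lowers the load. The exponent $6$ has not been optimized.

\begin{definition}
The completion time region $\cD^*$ is the set of $\mathbf d\in(0,\infty)^K$ for which there are codes with $\limsup\delta^2D_k\le d_k$ for all $k$.
\end{definition}

A diagonal argument shows that $\cD^*$ is closed in $(0,\infty)^K$. Let $\cT$ be the tangent cone of $\cC$ at $\mathbf r$, that is, the closure of $\{\lambda(\mathbf r'-\mathbf r):\lambda>0,\ \mathbf r'\in\cC\}$. The precise form of rule \eqref{eff} is that $\cD^*$ equals
\[
\cD(\mathbf V)=\Big\{\mathbf d\in(0,\infty)^K:\ \Big(\sqrt{V_k/(2d_k)}-\alpha_k\Big)_{k=1}^K\in\cT\Big\}.
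\]
For a wanted signal of power $P$, an undecoded signal of power $Q$ and noise variance $\sigma^2$, put
\begin{equation}\label{ABc}
A=P+Q+\sigma^2,\qquad B=Q+\sigma^2,\qquad c=\frac1B-\frac1A,
\end{equation}
\[
V(P,Q,\sigma^2)=\frac{\sigma^2P}{A^2}+c^2\sigma^2\Big(Q+\frac{\sigma^2}2\Big),\qquad
V^+(P,Q,\sigma^2)=V(P,Q,\sigma^2)+\frac{PQ}{A^2}.
\]
In particular $V(P,0,1)=P(P+2)/(2(1+P)^2)$ is the usual Gaussian dispersion.

The converses work on a finite window. Let $T\in[\delta^{-5},2\delta^{-5}]$ be a multiple of $n$, and let $W_k$ denote the first $T/n$ frames of user $k$.

\begin{lemma}\label{window}
If $\mathbf d\in\cD^*$, there are codes for which, for every $k$, the frames in $W_k$ have average expected completion time at most $(d_k+o(1))/\delta^2$, and
\begin{equation}\label{fano}
I(W_k;Y_k^T|\Theta)\ge T(R_k-o(\delta)).
\end{equation}
\end{lemma}
\begin{proof}
Cut time into windows of length $T$. Choose one uniformly from so many initial windows that the average completion times are at most $D_k+1$. Append its index and all earlier frames and noise to $\Theta$, and restart the clock. The power and error constraints still hold.

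Suppose $L$ frames of $W_k$ are incomplete at time $T$. Their completion times sum to at least $nL^2/2$. Hence $\E[nL]\le\sqrt{2T(D_k+1)}=o(\delta T)$. Fano's inequality, applied frame by frame, gives
\[
H(W_k|\Theta,Y_k^T)\le (T/n)h_b(\epsilon)+R_k(\epsilon T+\E[nL])=o(\delta T),
\]
where $h_b$ is the binary entropy function.
\end{proof}

In the converses, all signals are vectors of length $T$ produced by these codes.

\section{Completion Time Region for Gaussian Broadcast Channel}
Section III.A gives a bound for one receiver, which is used for both channels. Section III.B derives the CTR, and Section III.C minimizes the weighted sum completion time.

\subsection{The Rate Cost of Completion Time}
Let $X\in\mathbb R^T$ have coordinates with uniformly bounded second moments, and put $\bar p=\E|X|^2/T$. Let $\cV$ be side information, and let $Y=X+N$ with independent $N\sim\mathcal N(0,s\mathrm I)$. With $g=1/s$, write
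\[
I(g)=\tfrac1TI(X;Y|\cV),\qquad m(g)=\tfrac1T\E|X-\E[X|\cV,Y]|^2 .
\]
Then $I'=m/2$ \cite{GSV}. If $\Gamma$ is the posterior covariance matrix of any fixed set of coordinates of $X$, the formula for the derivative of the error matrix \cite{PP} gives
\begin{equation}\label{cov}
-\frac{d}{dg}\E\tr\Gamma\ge\E\|\Gamma\|_F^2 .
\end{equation}
Thus $m'\le-m^2$, so the \emph{effective power} $m(g)/(1-gm(g))$ is nonincreasing in $g$.

For a nominal power $p$, define the \emph{deficit} of $(X|\cV)$ as the normalized conditional divergence
\begin{equation}\label{def}
\Delta(s)=\tfrac1T\E\, D(P_{Y|\cV}\|\varphi_{p+s})
=\tfrac12\ln\big(2\pi e(p+s)\big)-\tfrac1Th(Y|\cV)+\frac{\bar p-p}{2(p+s)} .
\end{equation}
We call $(X|\cV)$ \emph{$p$-white at $s$} if $\Delta(s)\to0$.

The gradient in $Y$ of $\ln[p(Y|\cV)/\varphi_{p+s}(Y)]$ is
\begin{equation}\label{score}
\E\Big[\frac{Y}{p+s}-\frac Ns\,\Big|\,\cV,Y\Big].
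\end{equation}
Let $TF(s)$ be its mean squared norm. De Bruijn's identity gives $\Delta'=-F/2$, so $\Delta$ is nonincreasing. If noise is added to reach $s'>s$, the new gradient is $(p+s)/(p+s')$ times a conditional expectation of the old one. Hence $F$ is nonincreasing too, and
\begin{equation}\label{fisher}
F(s')\le\frac{2[\Delta(s)-\Delta(s')]}{s'-s},\qquad s'>s.
\end{equation}

\begin{theorem}\label{key}
Let $T,n,\epsilon$ be as in Section II.C. Let $Y=U+S+N\in\mathbb R^T$, where $N\sim\mathcal N(0,\sigma^2\mathrm I)$ is independent of $(\cV,W,S)$ and $W$ consists of the $T/n$ frames of one user. Let $\sigma^2$ converge to a positive limit, and let the coordinates of $U,S$ have uniformly bounded second moments. Fix $P,d>0$ and $Q\ge0$, with $S=0$ if $Q=0$. Assume:
\begin{itemize}
\item[(H1)] Each coordinate of $U$ is a function of $\cV$ and the frames of $W$ that have arrived. A decoder that knows $\cV$ and observes $Y$ causally completes these frames in order. Each has error probability at most $\epsilon$, and the average expected completion time is at most $(d+o(1))/\delta^2$. (Stopping times beyond the window count as $T+1$.)
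\item[(H2)] $(U+S|\cV)$ is $(P+Q)$-white at $\sigma^2$.
\item[(H3)] $(S|\cV,W)$ is $Q$-white at $\sigma^2-\zeta$, for some constant $\zeta>0$.
\end{itemize}
If $\eta\to0$ and $\eta/\delta\to\infty$, the deficit of $(U+S|\cV)$ satisfies
\begin{equation}\label{keyineq}
\liminf\frac{\Delta(\sigma^2)-\Delta(\sigma^2+\eta)}{\delta}\ge\sqrt{\frac V{2d}},\qquad V=\lim V(P,Q,\sigma^2).
\end{equation}
The same holds with $V=\lim V^+(P,Q,\sigma^2)$ if, in addition,
\begin{itemize}
\item[(H4)] $S$ and $W$ are independent given $\cV$, and $(U|\cV)$ is $P$-white at some fixed noise variance.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B, which uses the random walk inequality of Appendix A.
\end{proof}

\subsection{Completion Time Region}
Fix $P_1,\dots,P_K>0$ with sum $P$. Put $Q_k=P_1+\dots+P_k$, $Q_0=0$, $g_k=1/\sigma_k^2$ and $g_{K+1}=0$. The region $\cC$ consists of the nonnegative vectors dominated by
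\[
r_k(\mathbf q)=\gamma(g_kq_k)-\gamma(g_kq_{k-1}),\qquad k=1,\dots,K,
\]
for some $0=q_0\le\dots\le q_K=P$ \cite{Berg}. Take $\mathbf r=\mathbf r(\mathbf Q)$, and define
\[
\mu_1=1,\qquad \mu_{k+1}=\mu_k\frac{Q_k+\sigma_{k+1}^2}{Q_k+\sigma_k^2},\qquad V_k=V(P_k,Q_{k-1},\sigma_k^2).
\]

\begin{theorem}\label{bc}
Under \eqref{scale}, the completion time region of the GBC at $\mathbf r$ is
\[
\cD^*=\cD(\mathbf V)=\Big\{\mathbf d\in(0,\infty)^K:\ \sum_{k=1}^K\mu_k\sqrt{\frac{V_k}{2d_k}}\le\sum_{k=1}^K\mu_k\alpha_k\Big\}.
\]
\end{theorem}
\begin{proof}
The derivatives $\partial\mathbf r/\partial q_k$, $0<k<K$, span the hyperplane orthogonal to $\boldsymbol\mu$. The convex cone $\cT$ contains this hyperplane and the negative orthant, and it is not the whole space. So $\cT=\{\mathbf x:\boldsymbol\mu\cdot\mathbf x\le0\}$, which gives the second equality. Achievability is proved in Appendix C. For the converse, let $\mathbf d\in\cD^*$ and apply Lemma \ref{window}.

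\emph{Step 1: unused rate.} Let $\cW_k=(\Theta,W_{k+1},\dots,W_K)$, and let $I_k,m_k$ belong to $(X|\cW_k)$. Set $q_K=P$. For $0\le k<K$, define $q_k\in[0,P]$ by $\gamma(g_{k+1}q_k)=I_k(g_{k+1})$, so that $q_0=0$. The effective power of $(X|\cW_k)$ is nonincreasing, so it is at most $q_k$ for $g\ge g_{k+1}$. Therefore
\begin{equation}\label{Omega}
\Omega_k:=\gamma(g_kq_k)-I_k(g_k)=\frac12\int_{g_{k+1}}^{g_k}\Big[\frac{q_k}{1+gq_k}-m_k(g)\Big]dg
\end{equation}
has a nonnegative integrand. By \eqref{fano} and the independence of the messages, $R_k\le I_k(g_k)-I_{k-1}(g_k)+o(\delta)$. That is,
\begin{equation}\label{acct}
R_k+\Omega_k\le r_k(\mathbf q)+o(\delta).
\end{equation}
Induction upward from $q_0=0$ gives $\liminf q_k\ge Q_k$. Induction downward from $q_K=P$ gives $\limsup q_k\le Q_k$. Thus $\mathbf q\to\mathbf Q$ and $\Omega_k\to0$, and $\mathbf r(\mathbf q)\in\cC$ for small $\delta$. It remains to prove
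\begin{equation}\label{goal}
\liminf\Omega_k/\delta\ge\sqrt{V_k/(2d_k)},
\end{equation}
because \eqref{acct} and \eqref{goal} imply $\mathbf d\in\cD(\mathbf V)$.

\emph{Step 2: the layers of an arbitrary code.} Consider any subsequential pointwise limit of the monotone effective power of $(X|\cW_k)$. By \eqref{Omega} it equals $Q_k$ on $(g_{k+1},g_k)$. It is then at least $Q_k$ on $(0,g_{k+1}]$, and the definition of $q_k$ forces equality there. Consequently
\[
m_k(g)\to\frac{Q_k}{1+gQ_k}\quad(0<g<g_k),\qquad I_k(g)\to\gamma(gQ_k)\quad(g\le g_k).
\]
Let $g_*\to0$ so slowly that $m_k(g_*)\to Q_k$ and $2I_k(g_*)/g_*\to Q_k$ for all $k$. Let $Y^\circ$ be $X$ plus fresh noise of variance $1/g_*$. Define the causal estimates $\hat X_{k,i}=\E[X_i|\cW_k,Y^\circ_1,\dots,Y^\circ_i]$, so that $\hat X_0=X$. Then
\[
m_k(g_*)\le\bar p_k:=\tfrac1T\E|X-\hat X_k|^2\le 2I_k(g_*)/g_* .
\]
For the second inequality, expand $I_k(g_*)$ by the chain rule. Each term is $\frac12$ times the integral over $[0,g_*]$ of an estimation error, and this error decreases as the current symbol's observation improves. Hence $\bar p_k\to Q_k$.

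Given $(\cW_k,Y^\circ)$, observing $X-\hat X_k$ in independent noise of variance $s=1/(g-g_*)$ is equivalent to observing $X$ at total precision $g$. By \eqref{def}, the deficit of $(X-\hat X_k|\cW_k,Y^\circ)$, with nominal power $Q_k$, is
\begin{equation}\label{Dk}
\Delta_k(s)=\gamma((g-g_*)Q_k)-I_k(g)+I_k(g_*)+\frac{\bar p_k-Q_k}{2(Q_k+s)} .
\end{equation}
This tends to zero at $g=g_k$.

\emph{Step 3: one receiver at a time.} Apply Theorem \ref{key} with powers $P_k,Q_{k-1}$ and
\[
\cV=(\cW_k,Y^\circ),\quad W=W_k,\quad U=\hat X_{k-1}-\hat X_k,\quad S=X-\hat X_{k-1},\quad \sigma^2=\frac1{g_k-g_*}.
\]
The causal estimates do not depend on frames that have not arrived. The output of receiver $k$ can be formed causally as $[g_*Y^\circ+(g_k-g_*)(Y+\hat X_k)]/g_k$. So (H1) holds. Equation \eqref{Dk} for $k$ gives (H2). For $k>1$, the same equation for $k-1$ gives (H3), since $g_{k-1}>g_k$. For $k=1$ we have $S=0$.

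Finally, comparing \eqref{Dk} with \eqref{Omega} gives
\[
\Delta_k(\sigma^2)-\Delta_k(\sigma^2+\eta)\le\Omega_k+O\big(\eta(|q_k-Q_k|+|\bar p_k-Q_k|+g_*)\big).
\]
Let $\eta/\delta\to\infty$ so slowly that $\eta\to0$ and the last term is $o(\delta)$. Then \eqref{keyineq} gives \eqref{goal}.
\end{proof}

\subsection{Minimum Weighted Sum Completion Time}
The region of Theorem \ref{bc} is convex, unlike the long-period region of \cite{LE}. Weighted sums therefore describe it completely.

\begin{corollary}
In the setting of Theorem \ref{bc}, let $\boldsymbol\mu\cdot\boldsymbol\alpha>0$ and $w_1,\dots,w_K>0$. Then
\[
\min_{\mathbf d\in\cD^*}\sum_kw_kd_k=\frac{\big(\sum_k(w_k\mu_k^2V_k)^{1/3}\big)^3}{2(\boldsymbol\mu\cdot\boldsymbol\alpha)^2}.
\]
In particular, under \eqref{scale}, one user with unit noise variance and load $\gamma(P)-\delta$ has minimum mean completion time
\[
(1+o(1))\frac{P(P+2)}{4(1+P)^2\,\delta^2}.
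\]
\end{corollary}
\begin{proof}
Put $y_k=\sqrt{V_k/(2d_k)}$. We minimize the convex function $\sum_kw_kV_k/(2y_k^2)$ subject to $\boldsymbol\mu\cdot\mathbf y\le\boldsymbol\mu\cdot\boldsymbol\alpha$. At the optimum the constraint is tight and $y_k$ is proportional to $(w_kV_k/\mu_k)^{1/3}$.
\end{proof}

The leading term does not depend on $\epsilon$ within the range \eqref{scale}. Reliability in this range is free to first order in the mean completion time.

\section{Completion Time Region for Gaussian Interference Channel}
\subsection{The Very Strong Interference Regime}
\begin{theorem}\label{vs}
Let $a^2>1+P_2$, $b^2>1+P_1$ and $\mathbf r=(\gamma(P_1),\gamma(P_2))$. Under \eqref{scale}, with $V_k=V(P_k,0,1)$,
\[
\cD^*=\cD(\mathbf V)=\big\{\mathbf d\in(0,\infty)^2:\ \sqrt{V_k/(2d_k)}\le\alpha_k,\ k=1,2\big\}.
\]
\end{theorem}
\begin{proof}
Here $\cC$ is a rectangle with corner $\mathbf r$. For the converse, append the other user's frames to the seed, subtract its signal, and apply Theorem \ref{bc} with $K=1$. Achievability is proved in Appendix C.
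\end{proof}

\subsection{The Weak Interference Regime}
Put $B_1=1+b^2P_2$ and $B_2=1+a^2P_1$. Interference is \emph{strictly noisy} if
\begin{equation}\label{noisy}
aB_1+bB_2<1 .
\end{equation}
Treating interference as noise then attains the sum capacity, at $\mathbf r=(\gamma(P_1/B_1),\gamma(P_2/B_2))$ \cite{AV,SKC,MK}.

\begin{theorem}\label{weak}
Under \eqref{scale} and \eqref{noisy}, the completion time region at this point is $\cD^*=\cD(\mathbf V)$, where
\[
V_1=V^+(P_1,b^2P_2,1),\qquad V_2=V^+(P_2,a^2P_1,1).
\]
\end{theorem}

The extra term in $V^+$ is the cost of having separate transmitters. A broadcast transmitter can keep its layers orthogonal, whereas the inner product of two independent signals fluctuates.

\begin{proof}
Achievability is proved in Appendix C. For the converse, apply Lemma \ref{window}. The inputs are independent given $\Theta$. Let $I_k,m_k$ belong to $(X_k|\Theta)$.

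\emph{Step 1: the inputs are white.} We use the genie of \cite{AV}. By \eqref{noisy} there are $\rho_1,\rho_2>0$ with $\rho_1^2+\rho_2^2=1$, $\rho_1^2>aB_1$ and $\rho_2^2>bB_2$. Let $\Xi_k=X_k+(B_k/\rho_k)N_k^*$, where $N_k^*$ is standard Gaussian noise having correlation $\rho_k$ with $N_k$. Expanding the mutual informations gives
\begin{align*}
\frac1T\sum_kI(X_k;Y_k,\Xi_k|\Theta)
={}&\Big[I_1\Big(\frac{\rho_1^2}{B_1^2}\Big)-I_1\Big(\frac{a^2}{\rho_1^2}\Big)\Big]
+\Big[I_2\Big(\frac{\rho_2^2}{B_2^2}\Big)-I_2\Big(\frac{b^2}{\rho_2^2}\Big)\Big]\\
&+\frac1T\sum_kh(Y_k|\Xi_k,\Theta)-\ln(2\pi e\rho_1\rho_2).
\end{align*}
Each bracket integrates $m_k/2$ over an interval of positive length, and $m_k(g)\le P_k/(1+gP_k)$. So each bracket is at most its value for i.i.d.\ Gaussian inputs of full power. The same is true of each conditional entropy: subtract the Gaussian linear predictor of $Y_k$ from $\Xi_k$, and bound the variance given $\Theta$.

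For those Gaussian inputs, $\Xi_k-Y_k$ is independent of $(X_k,Y_k)$, so the total is $r_1+r_2$. By \eqref{fano}, all four bounds are therefore tight up to $o(1)$. Since effective power is nonincreasing and at most $P_k$, it follows that
\[
m_k(0)\to P_k,\qquad I_k(g)\to\gamma(gP_k)\quad(g\le\rho_k^2/B_k^2).
\]
Thus $(X_1|\Theta)$ is $P_1$-white at $B_1^2/\rho_1^2$, and $(bX_2|\Theta)$ is $b^2P_2$-white at $\rho_2^2<1$. The conditional means $\E[X_k|\Theta]$ have energy $o(T)$, so $\E|X_1+bX_2|^2/T\to P_1+b^2P_2$. With $A_1=P_1+B_1$,
\[
\tfrac1Th(Y_1|\Theta)=\tfrac1TI(X_1;Y_1|\Theta)+\tfrac1Th(bX_2+N_1|\Theta)\ge\tfrac12\ln(2\pi eA_1)-o(1).
\]
Hence (H1)--(H4) hold with $\cV=\Theta$, $U=X_1$, $S=bX_2$ and $\sigma^2=1$. The same argument applies at receiver 2.

\emph{Step 2: recovering the unused rate.} Let $X_k^*\sim\mathcal N(0,P_k\mathrm I)$ be independent of each other and of everything else. Feed the same channel with
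\[
\tilde X_k=(X_k+\sqrt\eta\,X_k^*)/\sqrt{1+\eta},
\]
and call the outputs $\tilde Y_k$. These inputs meet the power constraints and are independent given $\Theta$. Put $\tilde R_k(\eta)=I(\tilde X_k;\tilde Y_k|\Theta)/T$. Random coding over super-letters of length $T$, with time sharing, shows that $\tilde{\mathbf R}(\eta)\in\cC$.

Let $\Delta$ and $\Delta^{\rm int}$ be the deficits of $(X_1+bX_2|\Theta)$ and $(bX_2|\Theta)$. After multiplication by $\sqrt{1+\eta}$, the vector $\tilde Y_1$ is $X_1+bX_2$ in noise of variance $1+\eta A_1$. Likewise $\tilde Y_1-\tilde X_1$ becomes $bX_2$ in noise of variance $1+\eta B_1$. By \eqref{def},
\[
\tilde R_1(\eta)-\tilde R_1(0)=[\Delta(1)-\Delta(1+\eta A_1)]-[\Delta^{\rm int}(1)-\Delta^{\rm int}(1+\eta B_1)]+\eta\cdot o(1).
\]
By \eqref{fisher} and whiteness at $\rho_2^2$, we have $F^{\rm int}(1)\to0$. So the second bracket is also $\eta\cdot o(1)$. Both $o(1)$ terms are uniform in $\eta$.

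Let $\eta/\delta\to\infty$ slowly enough. Theorem \ref{key} and \eqref{fano} give, for both users,
\[
\tilde R_k(\eta)\ge R_k+\delta\sqrt{V_k/(2d_k)}-o(\delta).
\]
Since $\tilde{\mathbf R}(\eta)\in\cC$, we conclude that $\mathbf d\in\cD(\mathbf V)$.
\end{proof}

We do not compute the cone $\cT$ in this regime. The known sum capacity is enough for an explicit consequence.

\begin{corollary}
In Theorem \ref{weak}, let $\alpha_1,\alpha_2>0$. The pair $d_k=V_k/(2\alpha_k^2)$ is achievable and Pareto optimal. If the channel is symmetric and $\alpha_1=\alpha_2$, the minimum of $d_1+d_2$ is $V_1/\alpha_1^2$.
\end{corollary}
\begin{proof}
We have $\mathbf 0\in\cT\subseteq\{\mathbf x:x_1+x_2\le0\}$. The last claim follows from the convexity of $y\mapsto y^{-2}$.
\end{proof}

\section{Conclusions}
In the settings treated here, a mean completion time $D$ costs exactly $\sqrt{V/(2D)}$ in rate, to leading order. This gives the CTR in closed form for the GBC with any number of users and for the strictly very strong GIC. For the strictly noisy GIC, it gives the CTR at the sum-capacity point in terms of the tangent cone of the capacity region.

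The strong and mixed regimes, and the rest of the weak regime, are not covered. On the sum-rate face of the strong regime, a receiver decodes both signals, so (H3) fails for the interfering signal. Achievability uses the shared seed, and decoding complexity is unrestricted.

\appendix
\section{A Random Walk Inequality}
In the application, $\lambda_t$ is the capacity wasted in block $t$ and $G_j$ is the fluctuation of the information density in block $j$. The variable $\kappa_{j,t}$ measures how fully block $j$ is known at time $t$.

\begin{lemma}\label{walk}
Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_J$ be $\sigma$-fields. For $1\le j\le t\le J$, let $G_t$, $\lambda_t\ge0$ and $\kappa_{j,t}\in[0,1]$ be $\mathcal G_t$-measurable, and put $\kappa_{j,j-1}=0$. Let $G_t$ be standard normal and independent of $\mathcal G_{t-1}$. Suppose that
\begin{equation}\label{ibp}
\E[\phi(\lambda_t)(G_jH-\partial_jH)]=\E[\phi'(\lambda_t)(\kappa_{j,t}-\kappa_{j,t-1})H]
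\end{equation}
whenever $\phi,\phi'$ are bounded and continuous and $H=H(G_1,\dots,G_t)$ is smooth with compact support. Then for every $\nu>0$,
\[
\frac1J\sum_t\E\lambda_t\ge\nu\Big[\frac32-\nu-\nu^2-\frac{\nu^2}J\sum_{j\le t}\E(1-\kappa_{j,t})\Big]-o_J(1),
\]
where $o_J(1)$ depends only on $\nu,J$ and vanishes as $J\to\infty$.
\end{lemma}
\begin{proof}
Let $Z_t=\sum_{j\le t}(G_j+\nu)$ and $M_t=\max_{0\le j\le t}Z_j$. Define
\[
h(z)=\begin{cases}e^{-\nu z},&z\ge0,\\ 1-\nu z,&z<0,\end{cases}\qquad H_{j,t}=h(Z_t-M_{j-1}).
\]
The function $h$ is positive, decreasing and convex. It satisfies $|h'|\le\nu$, $\nu h+h'\ge0$ and, away from zero, $\nu h'+h''/2\le0$.

\emph{A nonnegative weight.} Fix $t$ and let $f(x)=h(Z_t-x)$, which is increasing. The maximum $M_j$ changes only when $M_j=Z_j$. Summation by parts therefore gives
\[
\sum_{j\le t}f(M_{j-1})(Z_j-Z_{j-1})=\sum_{j\le t}f(M_{j-1})(M_j-M_{j-1})-f(M_t)(M_t-Z_t).
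\]
The right side is at most $\int_{-\infty}^{M_t}f-\int_{Z_t}^{M_t}f=\int_0^\infty h=1/\nu$. Also $\partial_jH_{j,t}=h'(Z_t-M_{j-1})$. Since $G_j=Z_j-Z_{j-1}-\nu$ and $\nu h+h'\ge0$, on every path
\[
\rho_t:=1-\nu\sum_{j\le t}(G_jH_{j,t}-\partial_jH_{j,t})\ge0 .
\]
By approximation, \eqref{ibp} extends to the Lipschitz functions $H_{j,t}$. Take $\phi(x)=L\tanh(x/L)$, use $\E[\phi(\lambda_t)\rho_t]\ge0$, and let $L\to\infty$. This yields
\begin{equation}\label{lam}
\E\lambda_t\ge\nu\sum_{j\le t}\E[(\kappa_{j,t}-\kappa_{j,t-1})H_{j,t}].
\end{equation}

\emph{Summing over time.} Let $\omega(z)=h(z)-\E h(z+\nu+G)$, with $G$ standard normal. It\^o's formula and $\nu h'+h''/2\le0$ give $\omega\ge0$. Jensen's inequality gives $\omega(z)\le h(z)-h(z+\nu)\le\nu^2$. Sum by parts in $t$, drop the term $\kappa_{j,J}H_{j,J}\ge0$, and condition on $\mathcal G_t$:
\begin{align}
\sum_{t=j}^J\E[(\kappa_{j,t}-\kappa_{j,t-1})H_{j,t}]
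&\ge\sum_{t=j}^{J-1}\E[\kappa_{j,t}\,\omega(Z_t-M_{j-1})]\notag\\
&\ge\E H_{j,j}-\E H_{j,J}-\nu^2\sum_{t=j}^J\E(1-\kappa_{j,t}).\label{parts}
\end{align}

\emph{The two end terms.} The exponential martingale bound gives $\Pr(M_j-Z_j>x)\le e^{-2\nu x}$. Since $h(z)\le e^{-\nu z}$, we get $\E H_{j,J}\le2e^{-\nu^2(J-j+1)/2}$. These terms sum to at most $4/\nu^2$.

Since $h(z)\ge1-\nu z$, we have $\E H_{j,j}\ge1-\nu^2+\nu\E(M_{j-1}-Z_{j-1})$. The Kac--Spitzer formula \cite{Spitzer} gives $\E(M_j-Z_j)=\sum_{i\le j}\E(-Z_i)^+/i$. As $j\to\infty$, this increases to
\[
\sum_{i\ge1}\E\Big(\frac G{\sqrt i}-\nu\Big)^+\ge\int_0^\infty\E\Big(\frac G{\sqrt u}-\nu\Big)^+du-1=\frac1{2\nu}-1 .
\]
So $\liminf_j\E H_{j,j}\ge\frac32-\nu-\nu^2$. Summing \eqref{lam} over $t$ and using \eqref{parts} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{key}}
We treat both cases together, and $V$ denotes the dispersion of the case at hand. Let $w$ be the left side of \eqref{keyineq}. We may assume that $w$ is finite and, along a subsequence, a limit. Put $s'=\sigma^2+\eta$. By \eqref{fisher},
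\begin{equation}\label{small}
F(s')=O(\delta/\eta)\to0 .
\end{equation}

Fix $\theta>0$ and an integer $J$, and let $\ell=\lceil\theta/\delta^2\rceil$. Cut the window into groups of $J$ blocks of length $\ell$, leaving a remainder shorter than $J\ell=o(T)$. Choose one group uniformly at random, and number its blocks $1,\dots,J$. All conditioning includes this choice. A subscript $j$ now denotes block $j$, and $Y_{\le t}$ denotes all outputs from the start of the window through block $t$. Throughout, $1\le j\le t\le J$.

\emph{Step 1: perturbing the noise.} Let
\[
\Gamma_{j,t}=\operatorname{Cov}(U_j+S_j|\cV,Y_{\le t}),\qquad \Gamma_j'=\operatorname{Cov}(S_j|\cV,W,Y).
\]
Their expected traces are $O(\ell)$. Integrate \eqref{cov} over the precisions corresponding to noise variances in $[\sigma^2-\delta^{3/2},\sigma^2]$. For some variance in this interval,
\begin{equation}\label{pin}
\sum_{j\le t}\E\|\Gamma_{j,t}\|_F^2+\sum_j\E\|\Gamma'_j\|_F^2=O(\ell\delta^{-3/2})=o(\ell^2).
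\end{equation}
Use that variance from now on, call it $\sigma^2$, and define $A,B,c$ by \eqref{ABc}. The decoder can add back independent noise, which we include in $\cV$. Since $F$ is bounded, $\Delta(\sigma^2)$ changes by $O(\delta^{3/2})$. So $w$ is unchanged, and the hypotheses still hold, with a smaller $\zeta$.

\emph{Step 2: what the receiver knows about a block.} Put $\tilde N=S+N$. Divergence from a product measure is superadditive. By (H2) and (H3), the expected divergence of $Y_j$ given $\cV$ from $\varphi_A$ is $o(\ell)$, and so is that of $\tilde N_j$ given $(\cV,W)$ from $\varphi_B$.

The Donsker--Varadhan inequality then gives $|Y_j|^2/\ell-A\to0$ and $|\tilde N_j|^2/\ell-B\to0$ in $L^1$. It also gives $\E\ip{u}{\tilde N_j}^2=o(\ell)$ for any unit vector $u$ determined by $(\cV,W)$, such as the direction of $U_j$. As $N$ is independent of $(U,S)$, we obtain
\begin{equation}\label{gram}
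\ell^{-1}\operatorname{Gram}(U_j,S_j,N_j)-\operatorname{diag}(P,Q,\sigma^2)\to0\quad\text{in }L^1 .
\end{equation}
In particular, the squared norms divided by $\ell$ are uniformly integrable. Define
\[
\bar e=\frac UA-c\tilde N,\qquad \tilde e=\frac{\tilde N}B-\frac N{\sigma^2},\qquad e=\bar e+\tilde e=\frac YA-\frac N{\sigma^2},\qquad \hat e_{j,t}=\E[e_j|\cV,Y_{\le t}].
\]
Give formal combinations of $U,S,N$ the inner product $\operatorname{diag}(P,Q,\sigma^2)$. Then $\bar e,Y,\tilde e$ form an orthogonal basis, and $\bar e$ has squared norm $c$. If $Q=0$, then $S=\tilde e=0$ and these two are omitted. We claim that
\begin{equation}\label{three}
\ip{Y_j}{\hat e_{j,t}}=o_P(\ell),\qquad \ip{\tilde e_j}{\hat e_{j,t}}=o_P(\ell),\qquad \ip{\bar e_j}{\hat e_{j,t}}=|\hat e_{j,t}|^2+o_P(\ell).
\end{equation}
The first quantity is a conditional expectation of $\ip{Y_j}{e_j}$, which is $o(\ell)$ in $L^1$ by \eqref{gram}. For the second, condition on $(\cV,W,Y)$, which determines $\hat e_{j,t}$. The conditional mean of $\tilde e_j$ has mean squared norm $o(\ell)$, by (H3), \eqref{score} and \eqref{fisher}. Its conditional covariance is $\Gamma'_j/\sigma^4$, whose operator norm is $o_P(\ell)$ by \eqref{pin}. For the third, the bound on $\Gamma_{j,t}$ gives
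\begin{equation}\label{unit}
\ip{e_j-\hat e_{j,t}}{u}=o_P(\sqrt\ell)
\end{equation}
for any unit vector $u$ determined by $(\cV,Y_{\le t})$. Take $u$ along $\hat e_{j,t}$ and use the second claim.

Put $\kappa_{j,t}=|\hat e_{j,t}|^2/(c\ell)$ and $\kappa_{j,j-1}=0$. By \eqref{three} and Cauchy--Schwarz, $\kappa_{j,t}\le1+o_P(1)$.

Let $\mathcal A_{j,t}$ be the event that all frames usable in block $j$ are completed by the end of block $t$. On this event the decoder can compute $U_j$, and hence $\bar e_j$, except with probability at most $T\epsilon\to0$. Take $u$ in \eqref{unit} along its estimate of $\bar e_j$. By \eqref{gram}, this gives $\kappa_{j,t}\ge\mathbf 1_{\mathcal A_{j,t}}-o_P(1)$.

Consider any channel use in the block following block $j$. The latest frame usable there arrived at most $\ell$ after the end of block $j$. It completes no earlier than the frames usable in block $j$. So the number of $t\ge j$ for which $\mathcal A_{j,t}$ fails is at most $2$ plus that frame's completion time divided by $\ell$. Each frame is the latest one for exactly $n$ channel uses. Averaging, and using (H1), we get
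\begin{equation}\label{delay}
\frac1J\sum_{j\le t}\E(1-\kappa_{j,t})^+\le\frac d\theta+2+o(1).
\end{equation}

\emph{Step 3: the waste.} Let $Y'=Y+N'$, where $N'$ is independent noise of variance $s'-\sigma^2$. Define
\[
\Lambda_t=\ln\frac{p(Y_{\le t}|\cV)}{\varphi_A(Y_{\le t})}-\ln\frac{p(Y'_{\le t}|\cV)}{\varphi_{P+Q+s'}(Y'_{\le t})},\qquad \lambda_t=\frac{\Lambda_t-\Lambda_{t-1}}{\sqrt{\ell V}} .
\]
Given $(\cV,Y_{\le t-1},Y'_{\le t-1})$, the mean of $\exp(\Lambda_{t-1}-\Lambda_t)$ is
\[
\iint\varphi_A(y)\,\varphi_{s'-\sigma^2}(y'-y)\,\frac{p(y'|\cV,Y'_{\le t-1})}{\varphi_{P+Q+s'}(y')}\,dy\,dy'=1 .
\]
Hence $\E(-\lambda_t)^+\le(\ell V)^{-1/2}\to0$. The same identity shows that the increment over the remainder has nonnegative mean. Over the whole window, the mean of $\Lambda$ is $T[\Delta(\sigma^2)-\Delta(s')]$. Therefore
\begin{equation}\label{mean}
\frac1J\sum_t\E\lambda_t\le w\sqrt{\theta/V}+o(1).
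\end{equation}
By \eqref{score}, \eqref{small} and conditional Jensen, the gradient of $\Lambda_t$ in $N_j$ equals $\hat e_{j,t}$ up to a vector of mean squared norm $o(\ell)$.

\emph{Step 4: integration by parts.} Let $E_j=\lfloor|S_j|^2\rfloor$. Without (H4), set
\[
\mathcal H=(\cV,W,S),\qquad \tilde U_j=U_j,\qquad \beta=\sigma^2,\qquad \chi_j=\ip{U_j}{N_j}.
\]
Under (H4), let $K_S=\E[S_jS_j^{\mathsf T}|\cV]$ and $K_U=\E[U_jU_j^{\mathsf T}|\cV]$. Let $\Pi$ project onto the eigenspaces of $K_S$ with eigenvalue at most $Q+1$, and set
\[
\mathcal H=(\cV,W,E_1,\dots,E_J),\qquad \tilde U_j=\Pi U_j,\qquad \beta=B,\qquad \chi_j=\ip{\tilde U_j}{\tilde N_j}.
\]
In both cases define
\[
G_j=\frac{\chi_j/A-\frac c2(|\tilde N_j|^2-E_j-\ell\sigma^2)}{\sqrt{\ell V}},\qquad
v_j=\frac{\beta\tilde U_j/A-c\sigma^2(S_j+N_j/2)}{\sqrt{\ell V}},
\]
and let $\nabla_j=\ip{v_j}{\nabla_{N_j}}$. The variables $G_j$ are bounded in $L^2$. Under (H4), this uses conditional independence and $\Pi K_S\Pi\preceq(Q+1)\mathrm I$. We claim that $\E|U_j-\tilde U_j|^2=o(\ell)$ and that
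\begin{equation}\label{stein}
\E\nabla_jf=\E[G_jf]+o(1)
\end{equation}
for uniformly bounded functions $f$ of $(\mathcal H,\tilde N,N')$ that are continuously differentiable in $\tilde N_j$ with square integrable gradient.

Gaussian integration by parts in $N_j$ turns differentiation along $\sigma^2(S_j+N_j/2)$ into multiplication by $(|\tilde N_j|^2-|S_j|^2-\ell\sigma^2)/2$. It turns differentiation along $\sigma^2U_j$ into multiplication by $\ip{U_j}{N_j}$. Rounding $|S_j|^2$ changes $G_j$ by $O(\ell^{-1/2})$. This proves the claim without (H4).

Under (H4), we treat the direction $B\tilde U_j$ using the density of $\tilde N$ given $\mathcal H$. By \eqref{score}, differentiation along it becomes multiplication by
\[
\chi_j-B\ip{\tilde U_j}{z_j},\qquad z_j=\E[\tilde e_j|\mathcal H,\tilde N].
\]
The integers $E_1,\dots,E_J$ have entropy $O(\ln\ell)$, so conditioning on them raises the deficit in (H3) by $o(1)$. To justify the block average, we may instead reveal these integers for every block of the window, and we include them all in $\mathcal H$. Their entropy is $O(T\ell^{-1}\ln\ell)=o(T)$, so the same conclusion holds. By \eqref{fisher}, $\E|z_j|^2=o(\ell)$.

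Given $\cV$, the vector $z_j$ is independent of $U_j$. Its second moment matrix $K_z$ is dominated by that of $\tilde e_j$, and hence by a constant times $K_S+\mathrm I$. So $\Pi K_z\Pi$ has bounded operator norm.

A law whose second moment matrix has eigenvalues $sx_i$ has divergence at least $\frac12\sum_i(x_i-1-\ln x_i)$ from $\varphi_s$. The whiteness assumptions therefore give $\E\|K_S-Q\mathrm I\|_1=o(\ell)$ and $\E\|K_U-P\mathrm I\|_1=o(\ell)$. In particular, $\mathrm I-\Pi$ has expected rank $o(\ell)$. It follows that
\[
\E|U_j-\tilde U_j|^2=\E\tr K_U(\mathrm I-\Pi)=o(\ell),
\]
\[
\E\ip{\tilde U_j}{z_j}^2=\E\tr(K_U\Pi K_z\Pi)\le P\,\E|z_j|^2+O(\E\|K_U-P\mathrm I\|_1)=o(\ell).
\]
This proves the claim under (H4).

We next compute the derivatives. Clearly $\nabla_jG_i=0$ for $i\ne j$. In the formal inner product of Step 2, the product of $\beta U/A-c\sigma^2(S+N/2)$ with $\bar e$ is
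\[
\beta P/A^2+c^2\sigma^2(Q+\sigma^2/2)=V+o(1).
\]
So $\sqrt{\ell V}\,v_j$ is $(V/c)\bar e_j$ plus bounded multiples of $Y_j$ and $\tilde e_j$, up to $o_P(\sqrt\ell)$. The gradient of $\sqrt{\ell V}\,G_j$ is $\bar e_j+o_P(\sqrt\ell)$. By \eqref{gram}, \eqref{three} and Step 3,
\begin{equation}\label{ders}
\nabla_jG_j=1+o_P(1),\qquad \nabla_j\lambda_t=\kappa_{j,t}-\kappa_{j,t-1}+o_P(1).
\end{equation}
Both errors also vanish in $L^1$, by the uniform integrability noted after \eqref{gram}.

\emph{Step 5: the limit.} The finite array $(G_t,\lambda_t,\kappa_{j,t})$ is tight. Pass to a limit in distribution along a subsequence. In the limit, $\lambda_t\ge0$ and $\kappa_{j,t}\in[0,1]$. Let $\mathcal G_t$ be generated by the variables with time index at most $t$.

First apply \eqref{stein} to $\psi f_0(G_t)$. Here $f_0$ is smooth with compact support, and $\psi$ is a bounded continuous function of the variables with time index below $t$. These variables do not depend on $N_t$. In the limit, $\E[\psi(f_0'(G_t)-G_tf_0(G_t))]=0$. By Stein's characterization, $G_t$ is standard normal and independent of $\mathcal G_{t-1}$.

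Next apply \eqref{stein} to $\phi(\lambda_t)H(G_1,\dots,G_t)$. With \eqref{ders}, this gives \eqref{ibp} in the limit. The bound \eqref{delay} passes to the limit, and so does \eqref{mean}, by Fatou's lemma. Lemma \ref{walk} with $\nu^2=\theta/(2d)$ now gives
\[
w\sqrt{\theta/V}\ge\nu(1-\nu-3\nu^2)-o_J(1).
\]
The number $w$ does not depend on $J$ or $\theta$. Letting $J\to\infty$ and then $\theta\to0$ gives $w\ge\sqrt{V/(2d)}$. \qed

\section{Achievability in Theorems \ref{bc}, \ref{vs} and \ref{weak}}
Let $\mathbf y=\boldsymbol\alpha+\lambda(\mathbf r'-\mathbf r)$ have positive coordinates, where $\lambda>0$ and $\mathbf r'$ is interior to $\cC$. Since $\cD^*$ is closed, it suffices to achieve $d_k=V_k/(2y_k^2)$.

\emph{Encoding.} Put $\Upsilon=2\ln(1/\epsilon)$. By \eqref{scale}, there is a multiple $\ell_0$ of $n$ with $\delta\ell_0/\Upsilon\to\infty$ and $\delta^2\ell_0\to0$. Divide time into slots of length $\ell_0$. The frames arriving in one slot are sent in the next, in two parts.

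The first part uses $\ell'=\lceil\lambda\delta\ell_0\rceil$ channel uses and a block code of rates $\mathbf r'$. Its error probability can be made exponentially small in $\ell'$, and so at most $\epsilon/2$. To see this, concatenate a fixed code of slightly higher rates and small error with outer codes of suitable positive relative distance. The seed supplies dithers that make the inner messages uniform, and a cyclic shift that equalizes the expected power.

The second part uses the other $\ell=\ell_0-\ell'$ channel uses. It carries $b_k=\ell_0R_k-\ell'r_k'+O(1)$ nats for user $k$, where
\begin{equation}\label{drift}
\ell r_k-b_k-\Upsilon=\ell\delta(y_k+o(1)).
\end{equation}
It uses random tree codes, drawn from the seed. In the GIC, each finite history of user $k$'s messages is assigned an independent uniform vector on the sphere of radius $\sqrt{\ell P_k}$ in $\mathbb R^\ell$. In the GBC, the layers are drawn in the order $K,\dots,1$. Each joint history of users $k,\dots,K$ is assigned a fresh vector on that sphere, uniform subject to being orthogonal to the corresponding vectors of layers $k+1,\dots,K$. The transmitter sends the sum of the layers. By rotational symmetry, the power constraints hold at each channel use.

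\emph{Decoding.} Each receiver has a list of layers that ends with its own. In the GBC, receiver $k$ uses $K,\dots,k$. Under very strong interference, the list is the interferer followed by the wanted signal. Under noisy interference, it contains only the wanted signal.

For a hypothesized history of these layers, score each layer in each slot by
\[
\ln\frac{\varphi_B(y-u)}{\varphi_A(y)}-b_l-\Upsilon .
\]
Here $l$ is the layer's user, $u$ is its hypothesized received vector, and $y$ is the output minus the earlier layers in the list. The number $A$ is the noise variance plus the received power of all signals not yet subtracted, and $B$ is $A$ minus the received power of this layer.

Let $\xi_j$ be the smallest layer score in slot $j$. Accept a history at slot $t$ if $\sum_{j=i}^t\xi_j\ge0$ for every $i\le t$. Whenever some history is accepted, use one such history to output all pending frames sent through slot $t$.

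\emph{Completion time.} Along the true history, the $\xi_j$ are i.i.d. Write $U$ for the receiver's own layer and $S$ for the undecoded signal. The own-layer score has mean \eqref{drift}, and its centered value is
\[
\ip U{S+N}/A-c\ip SN-\tfrac c2(|N|^2-\ell\sigma^2).
\]
We have $\ip US=0$ in Theorems \ref{bc} and \ref{vs}. In Theorem \ref{weak}, $\ip US$ has variance $\ell PQ$, where $P,Q$ are the two received powers. In each case the score has variance $\ell V_k$.

All layer scores have fourth central moments $O(\ell^2)$. The other layers have means at least a positive constant times $\ell$, by the strict inequalities on the noise levels or gains. So taking the minimum changes the own-layer score by $O(1)$ in $L^2$. Thus $\xi_j$ has mean $\ell\delta(y_k+o(1))$, variance $\ell(V_k+o(1))$ and bounded kurtosis. Let $\nu\to0$ be the ratio of its mean to its standard deviation.

The true history is accepted exactly at the weak ascending ladder epochs of $Z_t=\sum_{j\le t}\xi_j$. If $\tau$ is the first such epoch, the Sparre Andersen identity \cite[Ch.~XII.7]{Feller} states that
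\[
\sum_{i\ge0}\Pr(\tau>i)x^i=\exp\Big(\sum_{i\ge1}\frac{x^i}i\Pr(Z_i<0)\Big),\qquad 0\le x<1.
\]
Consider the wait from slot $j$ to the first ladder epoch at or after $j$. Its mean is nondecreasing in $j$, since the distance of the walk below its maximum is stochastically increasing. By renewal theory and logarithmic differentiation at $x=1$, the limit of this mean is
\[
\bar\tau=\frac{\sum_ii\Pr(\tau>i)}{\E\tau}=\sum_{i\ge1}\Pr(Z_i<0).
\]
For $i=\lceil u/\nu^2\rceil$, the central limit theorem gives $\Pr(Z_i<0)\to\Pr(G>\sqrt u)$, with $G$ standard normal. The fourth moment bounds this probability by $O(u^{-2})$. Dominated convergence yields
\[
\nu^2\bar\tau\to\int_0^\infty\Pr(G>\sqrt u)\,du=\tfrac12 .
\]
Hence $D_k\le\ell_0(2+\bar\tau)=(1+o(1))V_k/(2y_k^2\delta^2)$.

\emph{Error probability.} Let $u$ be uniform on the sphere of radius $\sqrt{\ell(A-B)}$ in a subspace of codimension less than $K$. Then
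\begin{equation}\label{shell}
\E\varphi_B(y-u)\le C_\ell\,\varphi_A(y)\quad\text{for all }y,\qquad C_\ell=O(\sqrt\ell).
\end{equation}
Indeed, on the orthogonal complement the density ratio is at most $(A/B)^{K/2}$. Within the subspace, let $u_\varrho$ be uniform on the sphere of radius $\varrho$. The quantity
\[
e^{\varrho^2/(2B)}\,\E\varphi_B(y-u_\varrho)=\varphi_B(y)\,\E\cosh(\ip y{u_\varrho}/B)
\]
is nondecreasing in $\varrho$. The density $\varphi_A(y)$ is a mixture of $\E\varphi_B(y-u_\varrho)$, with $\varrho^2/(A-B)$ chi-square distributed. This mixture gives probability of order $\ell^{-1/2}$ to $\ell(A-B)\le\varrho^2\le\ell(A-B)+1$, which proves \eqref{shell}.

Condition on the messages, the true codewords and the noise. In a wrong history accepted at slot $t$, take the first wrong layer in the list. Suppose it first differs from the truth in slot $t-i+1$. There are at most $e^{ib_l}$ such paths. Each has $i$ independent fresh codewords, and its scores in those slots must have a nonnegative sum. By Markov's inequality and \eqref{shell}, the conditional probability of a wrong acceptance at slot $t$ is at most
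\[
K\sum_{i\ge1}(C_\ell e^{-\Upsilon})^i=O(\epsilon^2/\delta).
\]
A frame can be output wrongly only up to the next ladder epoch of the true history, which is determined by the conditioning. The expected number of slots involved is at most $1+\bar\tau=O(\delta^{-2})$. So the tree code contributes error $O(\epsilon^2\delta^{-3})\le\epsilon/2$ for small $\delta$. \qed

\end{document}
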